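\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{mythm}{Theorem}
\newtheorem{mycol}{Corollary}
\newtheorem{mylem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{myrem}{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\pf}{\noindent{\bf Proof:}\quad}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\large\bf Lower bounds for the adaptive coupling strength\\
in networks of chaotic oscillators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Liu and Chen synchronized networks by increasing the coupling strength
at a rate $\alpha$ times a measure of the synchronization error. In
their simulations, a suitable $\alpha$ gives a small final strength. We
prove limits on this effect when all state variables are coupled
linearly and with equal weights. Let $\nu$ be the spectral gap of the
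network. Suppose the chaotic motion has one expanding direction, and its
unstable curves cross the stable manifold of a saddle with expansion
rate $\chi$. Then, for every $\alpha>0$ and $c_1<\chi/\nu$, the initial
states that lock exponentially onto a typical chaotic orbit with final
strength at most $c_1$ form a nowhere dense set. For dissipative
hyperbolic nodes in $R^3$ whose attractors are all chaotic, a bound of
this kind holds on an open dense set of initial states, with no locking
assumption. For classical Lorenz oscillators on a connected undirected
graph, the bound is $11.827\ldots/\nu$, about thirteen times the
threshold given by the Lyapunov exponent. We match it with the upper
bound $11.827\ldots/\nu+O(\sqrt\alpha)$ on bounded sets of initial
states. The lower bounds concern topologically generic and worst-case
initial states; they are not almost-everywhere statements.
\end{abstract}

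\section{Introduction}\quad
Adaptation is a common way to synchronize a network when the necessary
coupling strength is not known beforehand (see Wang 2002, Liu and Chen
2006). If all state variables are coupled alike, the network reads
\begin{equation}\label{net}
\left\{\begin{array}{l}
\dot x_i(t)=f(x_i(t))+c(t)\sum\limits_{j\ne i}a_{ij}\,[x_j(t)-x_i(t)],
\qquad i=1,\cdots,N,\\
\dot c(t)=\alpha\,q(X(t)),\qquad c(0)=0,
\end{array}\right.
\end{equation}
where $x_i\in R^n$, $X=(x_1^T,\cdots,x_N^T)^T$, $\alpha>0$, and $q\ge0$
vanishes exactly when all nodes agree. The strength increases to a limit
$c_\infty(X_0)\in[0,\infty]$, which depends on the initial state $X_0$.

In (Liu and Chen 2006), it is proved for two quadratic choices of $q$
that QUAD, that is, one-sided Lipschitz, nodes synchronize with
$c_\infty<\infty$. The authors describe the final strength as relatively
small and support this by simulations with Lorenz and other oscillators.
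As motivation, they point to the unstable periodic orbits inside a
chaotic attractor. For a related law, Wang (2002) found numerically that
slow adaptation stops near the critical coupling. The search for the
sharp strength is also the stated reason for adaptation in (Chen, Liu
and Lu 2007).

For a constant strength, two thresholds are well known. Let $\nu$ be the
spectral gap of the coupling matrix. A typical synchronized orbit is
transversally stable when $c\nu$ exceeds its Lyapunov exponent (Fujisaka
and Yamada 1983). Saddles inside the attractor may need a larger $c$.
Between the two thresholds one finds bubbling and locally riddled basins
(Alexander et al.\ 1992, Heagy, Carroll and Pecora 1995, Ashwin, Buescu
and Stewart 1996). Sorrentino et al.\ (2010) studied bubbling under a
different adaptive strategy, by linear stability analysis and
simulation. For linear plants, the limit gains produced by generic
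initial states were studied by Townley (1996).

These works do not tell which threshold governs (\ref{net}). How small a
final strength can be guaranteed by choosing $\alpha$, or by changing
$q$?

In this paper, it is shown that the embedded saddles impose a lower
bound which depends on neither $\alpha$ nor $q$. That a saddle causes
bursts is the idea of the works on bubbling cited above. The new point
is that, in (\ref{net}), an arbitrarily small change of the initial
state produces a late burst which raises the strength permanently, by an
amount that does not shrink with the change. Write $\chi(P)$ for the
expansion rate of a saddle $P$. For chaotic motions with one expanding
direction, we obtain the following results.

\begin{enumerate}
\item Suppose the unstable curves of the motion cross the stable
manifold of $P$, and $c_1<\chi(P)/\nu$. Then only a nowhere dense set of
initial states can lock exponentially onto a typical orbit with
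$c_\infty\le c_1$ (Theorem 1).
\item For dissipative hyperbolic nodes in $R^3$ with no attracting
equilibrium or cycle, a bound of this kind holds for generic initial
states in the whole space (Theorem 2).
\item Suppose also that $P$ is periodic and is linked in both directions
to a periodic orbit which is transversally stable at the final strength
of a locked run. Then nearby runs have almost the same error curve for
all time, yet their final strengths are dense up to $\chi(P)/\nu$
(Theorem 3).
\item For Lorenz oscillators on undirected graphs, the origin gives the
sharp constant $(\sqrt{1201}-11)/(2\nu)$. On graphs with a suitable
symmetry, this is the limit as $\alpha\to0$ of the worst-case final
strength over any ball about the origin, with no locking assumption
(Theorem 4).
\end{enumerate}

Section 2 collects definitions and known tools. The general lower bounds
are proved in section 3. Lorenz networks are treated in section 4, and
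section 5 concludes the paper.

\section{Preliminaries}\quad
Throughout, $N\ge2$ and $f,q$ are of class $C^2$. The function $q\ge0$
vanishes exactly on ${\bf S}=\{X:x_1=\cdots=x_N\}$. The matrix
$A=(a_{ij})$ is irreducible, has zero row sums, and satisfies
$a_{ij}\ge0$ for $i\ne j$. It need not be symmetric. We assume that
solutions starting with $c\ge0$ exist for all $t\ge0$, as they do for
QUAD nodes. Put
\[
\nu=\min\{-{\rm Re}\,z:\ z\ne0\mbox{ is an eigenvalue of }A\}>0 .
\]

Let $\xi^TA=0$, $\sum_i\xi_i=1$ and $\Xi={\rm diag}(\xi)$. With identity
inner coupling, Theorems 1 and 2 of (Liu and Chen 2006) use
$q=-\frac12X^T(\Xi A\otimes I_n)X$ and
$q=-\frac12X^T(\tilde A\otimes I_n)X$, where $\tilde A$ is any symmetric
irreducible coupling matrix. Both choices are covered here.

We write a state as $Z=(\bar x,y,c)$, where $\bar x=\sum_i\xi_ix_i$ and
$y=(x_i-\bar x)_{i=1}^N\in\xi^\perp\otimes R^n$. The synchronization
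error is $E(t;X_0)=|y(t)|$. Let $\Phi_t$ be the flow on states and
$\phi_t$ the flow of $f$. Then $\Phi_t(x,0,c)=(\phi_t(x),0,c)$. Since
$\nabla q=0$ on ${\bf S}$, the derivative there is block diagonal:
\begin{equation}\label{block}
D\Phi_t(x,0,c)=D\phi_t(x)\ \oplus\
\big(e^{ctA}|_{\xi^\perp}\otimes D\phi_t(x)\big)\ \oplus\ 1 .
\end{equation}

\begin{mydef}\quad
A saddle $P$ is a hyperbolic equilibrium or periodic orbit of $f$ with
exactly one expanding direction. Its positive Lyapunov exponent is
$\chi(P)$. An arc crosses the stable manifold $W^s(P)$ if it meets
$W^s(P)$ transversally at an interior point.
\end{mydef}

\begin{mydef}\quad
A compactly supported ergodic probability measure $\mu$ of $\phi_t$ is
simple if it has exactly one positive Lyapunov exponent, counted with
multiplicity. Almost every $x$ then has a strong unstable curve
$W^u(x)$. We say that $\mu$ leads to a saddle $P$ if, for almost every
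$x$, each arc of $W^u(x)$ around $x$ crosses $W^s(P)$.
\end{mydef}

A periodic saddle $Q$ is identified with the measure that it carries.
Thus $Q$ leads to $P$ when $W^u(Q)$ and $W^s(P)$ have a transversal
intersection.

\begin{mylem}\quad
Let $\mu$ be simple, with positive exponent $\chi$. There is a set
$R_\mu\subset{\rm supp}\,\mu$ of full measure such that the following
holds for all $s_0\in R_\mu$ and $\beta>0$, where $s_k=\phi_k(s_0)$.

1. There are splittings $R^n=E^u_k\oplus E^{cs}_k$, $\dim E^u_k=1$,
invariant under $D\phi_1(s_k)$, norms
$\|v\|_k=\max(\|v^u\|_k,\|v^{cs}\|_k)$ and numbers $\ell_k$ with
\[
|v|\le\|v\|_k\le\ell_k|v|,\qquad |\log(\ell_{k+1}/\ell_k)|\le\beta .
\]
The map $D\phi_1(s_k)$ multiplies norms on $E^u_k$ by a factor in
$[e^{\chi-\beta},e^{\chi+\beta}]$, and on $E^{cs}_k$ by at most
$e^\beta$.

2. There are a constant $C$, infinitely many times $m$ with
$\ell_m\le C$, and arcs $J_m:[-1,1]\to W^u(s_m)$ with $J_m(0)=s_m$ and
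\[
|(\phi_{-j}\circ J_m)'|\le Ce^{-(\chi-\beta)j},\qquad j\ge0 .
\]
These arcs converge in $C^1$ to an arc $J$. If $\mu$ leads to $P$, then
$J|_{[-r,r]}$ crosses $W^s(P)$ for every $r\in(0,1]$.

For a periodic saddle $Q$, one may take $R_\mu=Q$, and we do so.
\end{mylem}

Item 1 and the estimate in item 2 are the standard theorems on Lyapunov
charts and local unstable manifolds (see Ledrappier and Young 1985,
Barreira and Pesin 2007). For the rest, note that there are only
countably many saddles. By Lusin's theorem, there are compact sets of
measure close to 1 on which the constants are bounded, the local
unstable arcs vary continuously in $C^1$, and the crossings of
Definition 2 occur. Almost every orbit returns infinitely often to one
of these sets, and we take a convergent sequence of returns. The last
assertion follows from Floquet theory.

\begin{mydef}\quad
A solution of (\ref{net}), or its initial state, is locked on $\mu$ if
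there is $s_0\in R_\mu$ such that $x_i(t)-\phi_t(s_0)\to0$
exponentially for all $i$.
\end{mydef}

We also use the center-stable manifold theorem (Shub 1987, Theorem
III.7). Suppose a fixed point of a $C^1$ local diffeomorphism has $k$
eigenvalues outside the unit circle. Then the points whose forward
orbits remain in a small neighborhood of it lie on a $C^1$ manifold of
codimension $k$.

\begin{mylem}\quad
1. The function $c_\infty$ is lower semicontinuous, and positive outside
${\bf S}$.

2. The map $(X_0,t)\mapsto(X(t),c(t))$ is a local diffeomorphism for
$X_0\notin{\bf S}$, $t>0$.

3. Let $P$ be an equilibrium or periodic orbit of $f$. Suppose $(P,0,c)$
has an expanding direction for each $c$ in an interval
$I\subset(0,\infty)$. Then the states whose solutions tend to $(P,0,c)$
for some $c\in I$ form a Lebesgue null set. So do the corresponding
initial states $X_0$.
\end{mylem}
\pf Item 1 holds because $c_\infty$ is the supremum of the continuous
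functions $X_0\mapsto c(t)$. Item 2 holds because the vector field is
transversal to $\{c=0\}$ outside ${\bf S}$. For item 3, apply the
center-stable manifold theorem to the time-one map or to a return map.
Countably many of the resulting neighborhoods cover all $c\in I$. Hence
the states in question lie on countably many manifolds of positive
codimension. They form a union of orbits, so item 2 and Fubini's theorem
give the last claim. \done

\section{Main Results}\quad
The parameter $\alpha>0$ is arbitrary and fixed in this section. We
follow the set of states reached from a neighborhood of an initial
state, using the following terms.

\begin{mydef}\quad
Let $0<\varepsilon\le\infty$. An open set $\cO$ of states with $c>0$ is
an $\varepsilon$-channel if every solution starting in $\cO$ stays in
$\cO$ for as long as $|y|<\varepsilon$. It approaches an arc $J$ of
$R^n$ at level $c_0$ if it contains arcs converging in $C^1$ to
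$(J,0,c_0)$.
\end{mydef}

\subsection{Growth of the strength near a saddle}\quad
We first show that a channel which reaches a transversally unstable
saddle contains solutions that gain a definite amount of strength.

\begin{mylem}\quad
Let $P$ be a saddle and $0<c'<\chi(P)/\nu$. There are $\rho\in(0,c')$,
$C>0$ and an arc $J_P\subset W^u(P)$ centered on $P$, transversal to the
flow if $P$ is periodic, with the following property.

Given $\varepsilon$, for every sufficiently small $\eta>0$ there is
$\kappa>0$ such that, if $|c_0-c'|\le\rho$ and an $\varepsilon$-channel
$\cO$ approaches at level $c_0$ an arc crossing $W^s(P)$, then $\cO$
contains an arc uniformly within $C\eta$ of $(J_P,0,c_0)$, all of whose
points have final strength at least $c_0+\kappa$.
\end{mylem}
\pf {\it Coordinates.} If $P$ is an equilibrium, let $\Sigma$ be a
neighborhood of $P$, $\tau=1$ and $\Psi=\Phi_1$. If $P$ is periodic, let
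$\Sigma$ be a small section across $P$, let $\tau$ be twice the period,
and let $\Psi$ be the second return map to $\{\bar x\in\Sigma\}$. Choose
$C^2$ coordinates $(u,v)$ on $\Sigma$, centered on $P$, in which the
local unstable curve is $\{v=0\}$ and $\{u=0\}$ is tangent to the stable
manifold.

By (\ref{block}), the derivative of $\Psi$ at the fixed point
$(u,v,y,c)=(0,0,0,c')$ is block diagonal. The $u$-block is
$\omega=e^{\chi(P)\tau}$, the $v$-block has spectral radius less than 1,
and the $c$-block is 1. The $y$-block has spectral radius
$\omega e^{-c'\nu\tau}\in(1,\omega)$. In particular, the local
center-stable manifold $W^{cs}$ has codimension at least two.

Put $w=(v,y,c-c_0)$ and $|w|=\max(|v|,|y|,|c-c_0|)$. In this proof the
norms of $v$ and $y$ are adapted to their blocks. There are
$1<b<a<\omega$ and a neighborhood $\mathcal N$ of the fixed point on
which the components of $\Psi$ satisfy
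\[
\partial_u\Psi^u\ge a,\qquad \|\partial_w\Psi^w\|\le b,\qquad
\|\partial_w\Psi^v\|\le1 .
\]
Take $\mathcal N$ so small that orbits remaining in it lie on $W^{cs}$.
Let $L$ bound the first and second derivatives of $\Psi$ there, and put
$K=2L/(a-b)$. Choose $\rho\le1/(4K)$, $\rho<c'$, so that
$\{|u|\le2\rho,\ |w|\le\rho\}\subset\mathcal N$ whenever
$|c_0-c'|\le\rho$. Let $J_P=\{|u|\le\rho,\ v=0\}$. Since
$\Psi^w(u,0)=0$, we have
\begin{equation}\label{loc}
|\Psi^w|\le b|w|,\qquad |\Psi^v|\le|w|,\qquad
|\partial_u\Psi^w|\le L|w| .
\end{equation}

{\it Iterating graphs.} Call a graph $w=g(u)$, $|u|\le\rho$, flat if
$|g'|\le K\eta$. Suppose $g$ is flat and $|g|\le\eta$. For small $\eta$,
along this graph,
\[
\frac{d\Psi^u}{du}\ge a-LK\eta\ge\frac{a+b}2,\qquad
\Big|\frac{d\Psi^w}{du}\Big|\le L\eta+bK\eta=\frac{a+b}2K\eta .
\]
Moreover, $\pm\Psi^u\ge a\rho-L\eta\ge\rho$ at $u=\pm\rho$. Hence the
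image contains a flat graph, which we call the successor of $g$. By
(\ref{loc}), it satisfies $|w|\le b\eta$ and $|v|\le\eta$. During this
step $|y|=O(\eta)$. So, for small $\eta$, the successor lies in $\cO$
if $g$ does.

Fix such an $\eta$. By compactness, there is $\kappa\in(0,\eta/2)$,
independent of $c_0$, such that $c$ increases by at least $2\kappa$ in
one time unit from every state with $|u|\le\rho$, $|w|\le b\eta$ and
$|y|\ge\eta/2$.

{\it The first graph.} Let $J$ be the arc which $\cO$ approaches. By the
inclination lemma for $\phi_t$, the segment $\{|u|\le2\rho,\ v=0\}$ is a
$C^1$ limit of forward images in $\Sigma$ of subarcs of $J$. Each such
image is reached in bounded time. So it is approached at level $c_0$ by
arcs in $\cO\cap\{\bar x\in\Sigma\}$. Therefore $\cO$ contains a graph
$g_0$ with $|g_0|<\kappa$ and $|g_0'|<K\eta$.

The set $\{w-g_0(u):(u,w)\in W^{cs},\ |u|\le\rho\}$ is null in
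$w$-space, since $W^{cs}$ has codimension at least two. As $\cO$ is
open, we may add a small constant to $g_0$ and assume that its graph
misses $W^{cs}$.

{\it The last graph.} Form successors $g_1,g_2,\cdots$ until
$\max|g_j|>\eta$. This must happen. Otherwise, nested compact subarcs of
$g_0$ would give a point whose orbit stays in $\mathcal N$, and this
point would lie on $W^{cs}$.

On the last graph, $|v|\le\eta$ and $|w|\le b\eta$, while $w$ varies by
at most $2\rho K\eta\le\eta/2$. Hence $\max(|y|,|c-c_0|)\ge\eta/2$ at
each of its points. Also $c>c_0-\kappa$ there, since $c$ never
decreases. Thus either $c\ge c_0+\eta/2$, or $|y|\ge\eta/2$ and $c$ will
increase by another $2\kappa$. In both cases the final strength is at
least $c_0+\kappa$. \done

\subsection{Nodes with a chaotic invariant measure}\quad
Next we show that the solutions near a locked solution spread along an
unstable curve while their error stays small. Uniform hyperbolicity is
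not assumed. The proof uses the Lyapunov--Perron method.

\begin{mylem}\quad
Suppose a simple measure $\mu$ leads to $P$. Suppose a solution is
locked on $\mu$, has final strength $c_0>0$, and lies in an
$\varepsilon$-channel $\cO$ for all large $t$. Then $\cO$ approaches at
level $c_0$ an arc crossing $W^s(P)$.
\end{mylem}
\pf Let $Z_k$ be the solution at time $k$. Put $\Phi=\Phi_1$,
$Z_k^0=(s_k,0,c_0)$ and $D_k=D\Phi(Z^0_k)$. Since $q$ vanishes on
${\bf S}$, the strength also converges exponentially. So
$|Z_k-Z_k^0|=O(e^{-\gamma k})$ for some $\gamma>0$. Apply Lemma 1 with
$\beta<\min(\gamma,\chi/3,c_0\nu/4)$.

Choose a norm on $\xi^\perp$ with $\|e^{c_0A}\|\le e^{-c_0\nu+\beta}$.
Regard $y$ as a linear map from the dual of $\xi^\perp$ to
$(R^n,\|\cdot\|_k)$, and give it the operator norm. Add the $y$ and $c$
directions to $E_k^{cs}$, and take the maximum of the norms of the
components. After rescaling the norms and $\ell_k$ by constants, we
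again have $|v|\le\|v\|_k\le\ell_k|v|$. By (\ref{block}), $D_k$ expands
$E_k^u$ by at least $a$ and has norm at most $b$ on the enlarged
$E_k^{cs}$, where
\[
b=\max(e^\beta,e^{\chi-c_0\nu+2\beta})\ <\ \theta=e^{\chi-2\beta}\ <\
a=e^{\chi-\beta}.
\]

Take $k_0<m$, where $m$ is one of the times in Lemma 1. For
$|\sigma|\le r$ and $k_0\le k\le m$, put
$u_k(\sigma)=(\phi_{k-m}(J_m(\sigma))-s_k,0,0)$. Then $Z_k^0+u_k$ is an
orbit of $\Phi$. With $C$ independent of $k_0$, $m$ and $r$,
\begin{equation}\label{uk}
|u_k'|\le C\theta^{k-m},\qquad |u_k|\le Cr\theta^{k-m},\qquad
\ell_{k+1}\theta^{k-m}\le C .
\end{equation}
Moreover, $\delta=\sup_{k\ge k_0}\ell_{k+1}|Z_k-Z_k^0|$ tends to 0 as
$k_0\to\infty$.

The sequence $Z_k+u_k+w_k$ is an orbit of $\Phi$ if and only if
$w_{k+1}=D_kw_k+h_k$, where
\[
h_k=\Phi(Z_k+u_k+w_k)-\Phi(Z_k)-\Phi(Z_k^0+u_k)+\Phi(Z_k^0)-D_kw_k .
\]
Impose $w^{cs}_{k_0}=0$ and $w^u_m=0$, and use the norms
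\[
\|w\|=\max_k\theta^{m-k}\|w_k\|_k,\qquad
\|h\|=\max_k\theta^{m-k}\|h_k\|_{k+1}.
\]
For a given sequence $h$, solve for $w^{cs}$ forward and for $w^u$
backward. Summing geometric series gives $\|w\|\le G\|h\|$, with
$G=\max\{(\theta-b)^{-1},(a-\theta)^{-1}\}$.

Let $L$ be a Lipschitz constant of $D\Phi$ on a compact convex
neighborhood of ${\rm supp}\,\mu\times\{0\}\times\{c_0\}$. For small $r$
and $\delta$ and for $\|w\|\le r$, (\ref{uk}) gives
\[
\|h|_{w=0}\|\le LC\delta r,\qquad
\|\partial_wh\|\le L(\delta+C^2r+C\|w\|),
\]
\[
\|\partial_\sigma h\|\le LC(\delta+C\|w\|).
\]
Fix a small $r$ with $GL(C^2+C)r\le1/4$. For small $\delta$, solving the
linear problem with right-hand side $h(w,\sigma)$ is a contraction of
the ball $\|w\|\le r$, with constant $1/2$. Its fixed point is $C^1$ in
$\sigma$. The first and third estimates show that
$\|w\|+\|\partial_\sigma w\|=O(\delta)$, uniformly in $m$.

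Along the resulting orbits, $|y|=O(\delta)$ at integer times, and hence
throughout $[k_0,m]$. Choose $k_0$ so large that $|y|<\varepsilon$ on
them and $Z_{k_0}\in\cO$. Since
$|u_{k_0}+w_{k_0}|\le(C+1)r\theta^{k_0-m}$, these orbits start in $\cO$
when $m$ is large. Therefore $\cO$ contains the arc $Z_m+u_m+w_m$, which
is $O(\delta)$-close in $C^1$ to $(J_m|_{[-r,r]},0,c_0)$. Let
$m\to\infty$ and then $k_0\to\infty$. It follows that $\cO$ approaches
$J|_{[-r,r]}$, which crosses $W^s(P)$. \done

\begin{mythm}\quad
Suppose a simple measure $\mu$ leads to a saddle $P$. Then, for every
$\alpha>0$ and every $c_1<\chi(P)/\nu$, the set
\[
\{X_0:\ X_0\mbox{ is locked on }\mu\mbox{ and }c_\infty(X_0)\le c_1\}
\]
is nowhere dense in $R^{Nn}$.
\end{mythm}
\pf Suppose this set is dense in a nonempty open set $O$. By Lemma 2,
$c'=\sup_Oc_\infty$ lies in $(0,c_1]$, and the states reached from
$O\setminus{\bf S}$ at positive times form an $\infty$-channel $\cO$.
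Take $\rho$, $\eta$ and $\kappa$ from Lemma 3.

The subset of $O$ on which $c_\infty>c'-\min(\rho,\kappa)$ is open and
nonempty. So it contains a locked initial state; let $c_0$ be its final
strength. By Lemmas 4 and 3, some solution starting in $O$ has final
strength at least $c_0+\kappa>c'$. This contradicts the definition of
$c'$. \done

The sets $\{c_\infty\le c_1\}$ are closed, so Theorem 1 has the
following consequence.

\begin{mycol}\quad
Under the assumptions of Theorem 1, suppose the initial states locked on
$\mu$ are dense in an open set $O$. Then, for each $c_1<\chi(P)/\nu$, we
have $c_\infty>c_1$ on an open dense subset of $O$. Hence
$c_\infty\ge\chi(P)/\nu$ on a residual subset of $O$.
\end{mycol}

\begin{myrem}\quad
A nowhere dense set can have large Lebesgue measure. Therefore these
results do not contradict simulations that end with a small strength.
They show that such an outcome cannot be guaranteed on any ball of
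initial states. In the setting of Corollary 1, the event $c_\infty>c_1$
has positive probability in every ball contained in $O$.
\end{myrem}

\subsection{Hyperbolic nodes}\quad
For hyperbolic nodes in $R^3$, nothing has to be assumed about the
behavior of the network. Lemma 4 is replaced by the following statement,
which needs no rate of convergence.

\begin{mylem}\quad
Let $\Lambda$ be a compact hyperbolic set of $\phi_t$ without
equilibria, with a one-dimensional strong unstable bundle $E^u$. Suppose
a solution in an $\infty$-channel $\cO$ tends to
$\Lambda\times\{0\}\times\{c_0\}$. Then $\cO$ approaches at level $c_0$
an arc of $W^u(x)$ around some $x\in\Lambda$.
\end{mylem}
\pf Note that $c_0>0$. Over $\Lambda\times\{0\}\times\{c_0\}$, let $F$
be the sum of the stable, flow, $y$ and $c$ directions. Since
$\dim E^u=1$, we have $\|D\phi_t\|\le C\|D\phi_t|_{E^u}\|$ on $\Lambda$.
So (\ref{block}) gives
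\[
\|D\Phi_t|_F\|\le C'\max\big(1,\ e^{-c_0\nu t/2}\|D\phi_t|_{E^u}\|\big).
\]
Thus $E^u$ is uniformly expanded and dominates $F$. For large $\tau$,
the map $\Phi_\tau$ has a strictly invariant, expanded cone field around
$E^u$ near this set.

Take a large $t_0$ and a short segment in $\cO$ through $Z(t_0)$,
tangent to the cones. Iterate it by $\Phi_\tau$, keeping at each step at
most a small fixed length $r$ on either side of $Z(t_0+k\tau)$. The arcs
$\gamma_k\subset\cO$ so obtained have this full length for large $k$.
Choose $k_i\to\infty$ with $Z(t_0+k_i\tau)\to(x,0,c_0)$.

For fixed $j$, the arc $\gamma_{k_i}$ is obtained by $j$ graph
transforms from an arc which is tangent to the cones and whose center
tends to $(\phi_{-j\tau}(x),0,c_0)$. As $j\to\infty$, the $j$-fold graph
transforms of such arcs through that point converge in $C^1$, uniformly
in the arc, to the local strong unstable manifold of $(x,0,c_0)$
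(Hirsch, Pugh and Shub 1977). This manifold is $(W^u_{loc}(x),0,c_0)$,
since these curves form an invariant family tangent to $E^u$. Letting
$i\to\infty$ and then $j\to\infty$ proves the lemma. \done

\begin{mythm}\quad
Let $n=3$ and $x^Tf(x)<0$ for all large $|x|$. Suppose the chain
recurrent set of $f$ is hyperbolic, and no equilibrium or periodic orbit
is attracting. Put
\[
\chi_*=\min_\Lambda\ \sup\{\chi(P):P\subset\Lambda\mbox{ is periodic}\},
\]
where $\Lambda$ runs over the attractors of $f$. Then, for every
$\alpha>0$ and every $c_1<\chi_*/\nu$, the set $\{c_\infty>c_1\}$ is
open and dense in $R^{3N}$.
\end{mythm}
\pf We use the following standard facts (see Bowen and Ruelle 1975,
Fisher and Hasselblatt 2019). The chain classes are finitely many basic
sets $\Lambda_1,\cdots,\Lambda_l$. There are compact smooth domains
$\emptyset=M_0\subset M_1\subset\cdots\subset M_l$, with $f$ pointing
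strictly inward on their boundaries, such that $\Lambda_j$ is the
maximal invariant set in $M_j\setminus M_{j-1}$. If $\Lambda_j$ is not a
single orbit, it contains no equilibrium and $\dim E^u=1$. In that case
every unstable arc around a point of $\Lambda_j$ crosses the stable
manifold of every periodic orbit in $\Lambda_j$. If such an arc is
contained in $\Lambda_j$, then $\Lambda_j$ is an attractor.

Openness follows from Lemma 2. Suppose $c_\infty\le c_1$ on a nonempty
bounded open set $O$, and let $c'=\sup_Oc_\infty$. The solutions from
$O$ stay in a compact set, because $\max_i|x_i|$ cannot increase when it
is large. On the limit set of such a solution $c$ is constant, so $y=0$.
Limit sets are chain transitive. Hence each solution tends to some
$\Lambda_j\times\{0\}\times\{c_\infty\}$.

In each attractor, choose a periodic orbit $P$ with $\chi(P)>c_1\nu$.
Take $\rho$ and $\kappa$ from Lemma 3, small enough for all these
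orbits. Since $\dot{\bar x}=\sum_i\xi_if(x_i)$, there is
$\varepsilon_0>0$ such that $\bar x$ cannot leave any $M_j$ while
$|y|<\varepsilon_0$. By compactness, there is $\kappa_0>0$ such that a
solution from $O$ gains at least $\kappa_0$ in strength after any time
at which $|y|\ge\varepsilon_0$. Let $\cO$ consist of the states reached
from $O$ with $c>c'-\min(\rho,\kappa,\kappa_0)$. It is a nonempty
$\infty$-channel, and $|y|<\varepsilon_0$ on it.

Let $j$ be the least index such that $\bar x\in{\rm int}\,M_j$ for some
state in $\cO$. These states form an open set, and their means all tend
to $\Lambda_j$. By item 3 of Lemma 2, $\Lambda_j$ is not a single orbit.
By Lemma 5, $\cO$ approaches an unstable arc $J$ of $\Lambda_j$ at some
level $c_0\in(c'-\min(\rho,\kappa),c']$.

A point of $J\setminus\Lambda_j$ would eventually enter
${\rm int}\,M_{j-1}$, and so would the means of nearby states in $\cO$.
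This is impossible by the choice of $j$. Hence $\Lambda_j$ is an
attractor, and $J$ crosses the stable manifold of the periodic orbit
chosen in it. Lemma 3 now gives a final strength of at least
$c_0+\kappa>c'$, a contradiction. \done

\begin{myrem}\quad
Such nodes exist in the QUAD class. One can suspend a Plykin map of the
disc in a solid torus, fill the hole of the torus with one hyperbolic
equilibrium, and put $f(x)=-x$ far away.
\end{myrem}

\subsection{Growth with an almost unchanged error}\quad
Theorem 1 leaves open the possibility that the runs near a locked run
fail to lock and keep a small strength. With two suitable periodic
orbits, we can show that the strength does rise, and that the error
curve need not reveal it.

\begin{mythm}\quad
Let $P$ and $Q$ be periodic saddles which lead to each other, and let a
simple measure $\mu$ lead to $P$. Suppose $X_0$ is locked on $\mu$ and
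\[
\chi(Q)/\nu<c_\infty(X_0)\le c_1<\chi(P)/\nu .
\]
Then, for every $\varepsilon>0$, there is an initial state $X_1$ with
$|X_1-X_0|<\varepsilon$,
\[
\sup_{t\ge0}|E(t;X_1)-E(t;X_0)|\le\varepsilon\qquad\mbox{and}\qquad
c_1<c_\infty(X_1)<c_1+\varepsilon .
\]
\end{mythm}
\pf Choose $T_0>0$ with $E(t;X_0)<\varepsilon$ for $t\ge T_0$. Choose an
open ball $O$ around $X_0$, disjoint from ${\bf S}$ and of radius less
than $\varepsilon$, on which $|E(t;X)-E(t;X_0)|<\varepsilon$ for
$t\le T_0$. Let $\cO$ be the set of states reached at times $T>T_0$ by
solutions from $O$ with $E<\varepsilon$ on $[T_0,T]$. By Lemma 2, it is
an $\varepsilon$-channel.

Call a number attained if it is the final strength of a solution from
$O$ which is locked on $\mu$ or on $Q$ and has $E<\varepsilon$ on
$[T_0,\infty)$. Thus $c_\infty(X_0)$ is attained. Let $c'$ be the
supremum of the attained numbers not exceeding $c_1$. It suffices to
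find an attained number in $(c',c'+\varepsilon)$, since such a number
must lie in $(c_1,c_1+\varepsilon)$.

Take $\rho$ and $J_P$ from Lemma 3. Since $P$ leads to $Q$, the arc
$J_P$ crosses $W^s(Q)$ at some point $x_*$. For $c$ near $c'$ we have
$c\nu>\chi(Q)$. So, by (\ref{block}), the orbits $(Q,0,c)$ form a
normally hyperbolic cylinder with one expanding direction. Its local
stable manifold is a $C^1$ hypersurface. Solutions on it stay near the
cylinder and converge exponentially, with asymptotic phase, to one of
these orbits (Hirsch, Pugh and Shub 1977). The hypersurface meets the
invariant space $\{y=0,\ c=c'\}$ transversally, in $W^s_{loc}(Q)$.

Pull a small piece of it back along the orbit of $(x_*,0,c')$. We obtain
a hypersurface $H$ through $(x_*,0,c')$, transversal to $(J_P,0,c')$.
Solutions starting on $H$ are locked on $Q$. If $H$ is small enough,
they satisfy $|y|<\varepsilon$ and $|c-c'|<\varepsilon/2$ for all
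$t\ge0$.

Fix $\eta$ so small that Lemma 3 applies and every arc uniformly within
$(C+1)\eta$ of $(J_P,0,c')$ meets $H$. Let $\kappa$ be given by Lemma 3.
Choose an attained number $c_0\in(c'-\min(\rho,\eta,\kappa),c']$. Both
$\mu$ and $Q$ lead to $P$. Hence Lemmas 4 and 3 give a point of
$\cO\cap H$ with final strength at least $c_0+\kappa>c'$. This final
strength is attained and is less than $c'+\varepsilon$. \done

\begin{myrem}\quad
The connections required in Theorem 3 hold whenever $\mu$, $P$ and $Q$
belong to one hyperbolic basic set with one expanding direction. By
lower semicontinuity, the theorem also shows that every neighborhood of
$X_0$ contains an open set on which $c_\infty>c_1$.
\end{myrem}

\section{Lorenz's Oscillator}\quad
We now determine the sharp constant for one of the oscillators simulated
in (Liu and Chen 2006). The node is
\begin{equation}\label{lorenz}
\left\{\begin{array}{l}
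\dot p_1=10(p_2-p_1),\\
\dot p_2=28p_1-p_2-p_1p_3,\\
\dot p_3=p_1p_2-\frac83p_3 .
\end{array}\right.
\end{equation}
The origin is a saddle. Its expansion rate is the positive root of
$(10+\lambda)(1+\lambda)=280$, namely
\[
\lambda=\frac{\sqrt{1201}-11}2=11.827\ldots
\]

We use the following consequences of (Tucker 2002); see (Ara\'ujo,
Melbourne and Varandas 2015, section 2) and (Ara\'ujo and Melbourne
2017). The Lorenz attractor carries a unique physical measure $\mu_L$.
It is ergodic, with one positive, one zero and one negative exponent.
The return map to a cross-section has a contracting invariant foliation
of class $C^1$. The quotient is an interval map which is $C^1$ and
uniformly expanding away from one point. The leaf over this point lies
in $W^s(0)$.

\begin{mylem}\quad
The measure $\mu_L$ leads to the origin.
\end{mylem}
\pf For almost every $x$, the tangent to $W^u(x)$ at $x$ grows
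exponentially. So it is not in the span of the flow and stable
directions. Hence a short arc of $W^u(x)$ around $x$ projects
diffeomorphically onto an interval of the quotient. Some iterate of this
interval contains the singular point in its interior, since otherwise
the lengths would be unbounded. At the first such iterate, the
derivative along the arc is nonzero. Thus the arc crosses $W^s(0)$.
\done

The next lemma shows that $\lambda$ also serves asymptotically as a QUAD
constant for the coupled nodes, whatever the strength. Put
$D={\rm diag}(14/5,1,1)$.

\begin{mylem}\quad
For every $R>0$ there is $C$, independent of the continuous strength
$c(t)\ge0$, such that every solution with $|X_0|\le R$ satisfies
$|x_i(t)|\le C$ and
\[
(x_i-x_j)^TD[f(x_i)-f(x_j)]\le(\lambda+Ce^{-8t/3})(x_i-x_j)^TD(x_i-x_j)
\]
for all $i,j$ and all $t\ge0$.
\end{mylem}
\pf The functions $p_1^2$, $B=p_2^2+(p_3-28)^2$ and
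\[
W=\frac{p_1^2}8-\frac{p_1p_2}{15}+p_2^2+p_3^2-\frac{1063}{18}p_3
\]
are convex. Along (\ref{lorenz}), direct calculation gives
\begin{eqnarray*}
\dot B+2B&=&-\tfrac{10}3(p_3-28)^2-\tfrac{448}3(p_3-28)\le2\cdot29^2,\\
\tfrac{d}{dt}p_1^2&\le&10(p_2^2-p_1^2),\\
\dot W+\tfrac83W&=&\tfrac1{15}p_1^2\big(p_3-\tfrac{121}2\big)
-\tfrac83p_3^2 .
\end{eqnarray*}
If $h$ is convex and $h(x_i)=\max_jh(x_j)$, then
$\nabla h(x_i)^T(x_j-x_i)\le0$ for all $j$. So the coupling cannot
increase the maximum of $h$ over the nodes.

The first two lines therefore bound the solution. They also show that
the third coordinate of every node is at most 60 after a time depending
only on $R$. The third line then gives $W(x_i(t))\le Ce^{-8t/3}$ for all
$t\ge0$. By convexity, this bound holds at the midpoint
$p=(x_i+x_j)/2$ as well.

Let $d=x_i-x_j$. Since $f$ is quadratic, $f(x_i)-f(x_j)=f'(p)d$. Using
the equation for $\lambda$ and completing squares, we get
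\begin{eqnarray*}
d^TD[f'(p)-\lambda I]d
&=&-\frac{784}{1+\lambda}d_1^2+(56-p_3)d_1d_2+p_2d_1d_3\\
&&-(1+\lambda)d_2^2-\big(\tfrac83+\lambda\big)d_3^2\\
&\le&\frac{p_2^2+p_3^2-112p_3}{4(1+\lambda)}\,d_1^2 .
\end{eqnarray*}
Finally, $W\ge\frac{223}{225}p_2^2+p_3^2-\frac{1063}{18}p_3$. Hence
$p_2^2+p_3^2-112p_3\le\frac{2016}{1063}W(p)$, and the lemma follows.
\done

In particular, solutions exist for all $t\ge0$. Put $U=\Xi-\xi\xi^T$.
Following (Wu 2005), let $\nu_0>0$ be the largest number with
$v^T\Xi Av\le-\nu_0v^TUv$ for all $v\in R^N$. If $A$ is symmetric, then
$\nu_0=\nu$.

\begin{mythm}\quad
Let the nodes of (\ref{net}) be given by (\ref{lorenz}).

1. For every $\alpha>0$ and $c_1<\lambda/\nu$, the initial states which
are locked on $\mu_L$ and have $c_\infty\le c_1$ form a nowhere dense
set.

2. Every solution synchronizes. For each $R>0$ there is $K$, independent
of $\alpha$, such that $c_\infty(X_0)\le\lambda/\nu_0+K\sqrt\alpha$
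whenever $|X_0|\le R$.

3. Suppose $A$ is symmetric and commutes with a permutation matrix $\Pi$
with $\Pi^2=I$. Suppose $Av=-\nu v$ and $\Pi v=-v$ for some $v\ne0$.
Then, for all $\alpha>0$ and $R>0$,
\[
\frac\lambda\nu\ \le\ \mathop{\rm ess\,sup}_{|X_0|\le R}c_\infty(X_0)\
\le\ \frac\lambda\nu+K\sqrt\alpha .
\]
\end{mythm}
\pf Item 1 follows from Theorem 1 and Lemma 6.

For item 2, we modify the Lyapunov function of (Liu and Chen 2006). With
$C$ from Lemma 7, put
\[
V(t)=\exp\big(\tfrac34Ce^{-8t/3}\big)\,X^T(U\otimes D)X .
\]
We have
$X^T(U\otimes D)X=\frac12\sum_{i,j}\xi_i\xi_j(x_i-x_j)^TD(x_i-x_j)$ and
$UA=\Xi A$. So Lemma 7 gives $\dot V\le2(\lambda-c\nu_0)V$. The
solutions are bounded independently of $\alpha$, and $q$ vanishes to
second order on ${\bf S}$. Hence $q\le K_1V$ and $V\le K_2$, with
constants independent of $\alpha$. If $c$ reaches $\lambda/\nu_0$, then
from that time on
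\[
\frac d{dt}\Big[\nu_0\Big(c-\frac\lambda{\nu_0}\Big)^2+\alpha K_1V\Big]
\le0 .
\]
Therefore $c_\infty\le\lambda/\nu_0+\sqrt{\alpha K_1K_2/\nu_0}$. On the
limit set of the solution $c$ is constant, so $q=0$ there. Thus the
network synchronizes.

For item 3, let $T={\rm diag}(-1,-1,1)$, so that $f(Tp)=Tf(p)$. The
subspace $\mathcal V=\{X:(\Pi\otimes T)X=X\}$ is invariant for any
$c(t)$. It meets ${\bf S}$ in a copy of the $p_3$-axis, whose only
compact invariant subset is the origin. By item 2, every solution in
$\mathcal V$ tends to the origin.

Let $\zeta$ be the unstable eigenvector of $f'(0)$. Then
$T\zeta=-\zeta$, so $v\otimes\zeta\in\mathcal V$. At strength $c$, this
vector has the eigenvalue $\lambda-c\nu$ at the origin. The proof of
item 3 of Lemma 2 therefore applies inside $\mathcal V$, with
$I=(0,\lambda/\nu)$. It shows that $c_\infty\ge\lambda/\nu$ for almost
every $X_0\in\mathcal V$. By lower semicontinuity, for each
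$c_1<\lambda/\nu$ such a point has a neighborhood in $R^{3N}$ on which
$c_\infty>c_1$. This gives the lower bound, and item 2 gives the upper
bound. \done

\begin{myrem}\quad
Item 3 covers paths, rings, stars and complete graphs with equal
weights. For an arbitrary symmetric $A$, Corollary 1 gives the same
two-sided estimate on every bounded open set in which the states locked
on $\mu_L$ are dense. The positive exponent of $\mu_L$ is numerically
about $0.906$ (see Viswanath 2003). So $\lambda/\nu$ is about thirteen
times the threshold for a typical synchronized orbit.
\end{myrem}

\begin{myrem}\quad
The bound on $B$ is classical (see Doering and Gibbon 1995). For a
single Lorenz oscillator, the extremal role of the origin is also
familiar; for instance, $\lambda$ bounds the topological entropy
(Pogromsky and Matveev 2011). In Lemma 7, it is the convexity of $W$
that carries the constant $\lambda$ over to a network.
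\end{myrem}

\section{Conclusions}\quad
For the networks studied here, the saddles reached by the chaotic motion
limit the strength that the adaptive scheme can guarantee. Neither a
smaller $\alpha$ nor another smooth error function $q$ removes this
limit. For Lorenz oscillators on undirected graphs, the limit is
$(\sqrt{1201}-11)/(2\nu)$, and slow adaptation exceeds it by at most
$O(\sqrt\alpha)$ on bounded sets of initial states.

Two questions remain. We have not estimated the probability of a large
final strength, which may well tend to zero with $\alpha$. Nor have we
proved that the states locked on $\mu_L$ are dense, which would extend
the Lorenz lower bound to generic initial states in the whole space.

\bigskip
\noindent{\large\bf References}

\begin{description}

\item Alexander, J. C., Yorke, J. A., You, Z. and Kan, I. [1992]
``Riddled basins,'' Int. J. Bifur. Chaos 2, pp. 795-813.

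\item Ara\'ujo, V. and Melbourne, I. [2017] ``Existence and smoothness
of the stable foliation for sectional hyperbolic attractors,'' Bull.
London Math. Soc. 49, pp. 351-367.

\item Ara\'ujo, V., Melbourne, I. and Varandas, P. [2015] ``Rapid mixing
for the Lorenz attractor and statistical limit laws for their time-1
maps,'' Commun. Math. Phys. 340, pp. 901-938.

\item Ashwin, P., Buescu, J. and Stewart, I. [1996] ``From attractor to
chaotic saddle: a tale of transverse instability,'' Nonlinearity 9, pp.
703-737.

\item Barreira, L. and Pesin, Y. [2007] Nonuniform Hyperbolicity,
Cambridge University Press.

\item Bowen, R. and Ruelle, D. [1975] ``The ergodic theory of Axiom A
flows,'' Invent. Math. 29, pp. 181-202.

\item Chen, T., Liu, X. and Lu, W. [2007] ``Pinning complex networks by
a single controller,'' IEEE Trans. Circuits Syst.-I 54, pp. 1317-1326.

\item Doering, C. R. and Gibbon, J. D. [1995] ``On the shape and
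dimension of the Lorenz attractor,'' Dyn. Stab. Syst. 10, pp. 255-268.

\item Fisher, T. and Hasselblatt, B. [2019] Hyperbolic Flows, European
Mathematical Society.

\item Fujisaka, H. and Yamada, T. [1983] ``Stability theory of
synchronized motion in coupled-oscillator systems,'' Prog. Theor. Phys.
69, pp. 32-47.

\item Heagy, J. F., Carroll, T. L. and Pecora, L. M. [1995]
``Desynchronization by periodic orbits,'' Phys. Rev. E 52, R1253.

\item Hirsch, M. W., Pugh, C. C. and Shub, M. [1977] Invariant
Manifolds, Lecture Notes in Mathematics 583, Springer.

\item Ledrappier, F. and Young, L.-S. [1985] ``The metric entropy of
diffeomorphisms, Part I,'' Ann. Math. 122, pp. 509-539.

\item Liu, X. and Chen, T. [2006] ``Network synchronization with an
adaptive coupling strength,'' arXiv:math/0610580.

\item Pogromsky, A. Y. and Matveev, A. S. [2011] ``Estimation of
topological entropy via the direct Lyapunov method,'' Nonlinearity 24,
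pp. 1937-1959.

\item Shub, M. [1987] Global Stability of Dynamical Systems, Springer.

\item Sorrentino, F., Barlev, G., Cohen, A. B. and Ott, E. [2010] ``The
stability of adaptive synchronization of chaotic systems,'' Chaos 20,
013103.

\item Townley, S. [1996] ``Topological aspects of universal adaptive
stabilization,'' SIAM J. Control Optim. 34, pp. 1044-1070.

\item Tucker, W. [2002] ``A rigorous ODE solver and Smale's 14th
problem,'' Found. Comput. Math. 2, pp. 53-117.

\item Viswanath, D. [2003] ``Symbolic dynamics and periodic orbits of
the Lorenz attractor,'' Nonlinearity 16, pp. 1035-1056.

\item Wang, X. F. [2002] ``Slower speed and stronger coupling: adaptive
mechanisms of chaos synchronization,'' Phys. Rev. E 65, 067202;
arXiv:cond-mat/0109395.

\item Wu, C. W. [2005] ``Synchronization in networks of nonlinear
dynamical systems coupled via a directed graph,'' Nonlinearity 18, pp.
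1057-1064.

\end{description}

\end{document}
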